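# Pontryagin's principle for a semilinear parabolic equation with data that are only Borel measurable on noncritical interior levels of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raymond and Zidani proved pointwise minimum principles for distributed and boundary controls of a semilinear parabolic equation whose data are $C^1$ in the state. We show that it suffices to have continuity and a pointwise Lipschitz bound along one field of directions transversal to the graph of the optimal state. Near the boundary, and for the boundary and terminal data, this direction must be that of the state variable. Where it is not, more local integrability of the data and more regularity of the initial state are required. No monotonicity is assumed.

For autonomous problems with the usual growth bounds, the distributed nonlinearity and cost may therefore be merely Borel measurable on a closed set of levels, provided the optimal state meets these levels only inside the domain and with nonzero gradient. At a critical point the principle can fail, even for a Hölder continuous dependence on the state.

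**Keywords**

Pontryagin's minimum principle, semilinear parabolic equations, discontinuous nonlinearities, boundary controls, inner variations.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set with smooth boundary $\Gamma$. For $T>0$ put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The operator $Ay=-\sum D_j(a_{ij}(x)D_iy)$ is uniformly elliptic, with smooth symmetric coefficients. The symbols $\nabla$, $D$ and div refer to $x$ only. We study the problem

$$\text{(P)}\qquad \text{minimize } J(y,u,v)=\int_QF(x,t,y,u)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega\ell(x,y(x,T))\,dx$$

subject to

$$\frac{\partial y}{\partial t}+Ay+f(x,t,y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1}$$

Here $y_0\in C(\bar\Omega)$, and $f,F,g,G,\ell$ are real Borel functions. The controls $u\in L^q(Q)$ and $v\in L^r(\Sigma)$ take their values in closed sets $K_U,K_V\subset\mathbb R$, with $q>N/2+1$ and $r>N+1$.

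Equation (1) need not be uniquely solvable, so we minimize over triples. Write $W(0,T)=W(0,T;H^1(\Omega),(H^1(\Omega))')$. A triple $(y,u,v)$ is *admissible* if $y\in W(0,T)\cap C(\bar Q)$, $f(\cdot,y,u)\in L^q(Q)$, $g(\cdot,y,v)\in L^r(\Sigma)$, equation (1) holds weakly, and the three integrands of $J$ are integrable. It is a *local solution* if it minimizes $J$ among the admissible triples whose states are uniformly close to $y$.

Fix an admissible triple $(\bar y,\bar u,\bar v)$ and set $\bar w=(\bar u,\bar v)$. A *test control* is a pair of controls $w=(u,v)$ such that $u$ is bounded on $\{u\ne\bar u\}$ and $v$ is bounded on $\{v\neq\bar v\}$. Let $X$ be the disjoint union of $Q$, $\Sigma$ and $\Omega_T=\Omega\times\{T\}$, with the measure $\mu$ equal to $dxdt$, $dsdt$ and $dx$ on these three parts.

Let $b:\bar Q\to\mathbb R^N$ and $c:\bar Q\to\mathbb R$ be smooth. For a test control $w$ and a small real number $\sigma$, define on $X$

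$$(f_w^\sigma,F_w^\sigma)=\begin{cases}(f,F)\big(x+\sigma b(x,t),\,t,\,\bar y(x,t)+\sigma c(x,t),\,u(x,t)\big)&\text{on }Q,\\ (g,G)\big(s,t,\bar y(s,t)+\sigma,v(s,t)\big)&\text{on }\Sigma,\\ \big(0,\ \ell(x,\bar y(x,T)+\sigma)\big)&\text{on }\Omega_T.\end{cases}$$

We write $\bar f=f^0_{\bar w}$ and $\bar F=F^0_{\bar w}$. We assume that $(b,c)$ can be chosen so that the following conditions hold.

**(A1)** The support $K$ of $b$ is a compact subset of a relatively open set $O\subset\Omega\times[0,T]$. For some $\kappa\in]N+2,\infty[$, $y_0$ belongs to $W^{2,\kappa}(O_0)$, where $O_0=\{x\mid(x,0)\in O\}$. The sets $K$ and $O$ may be empty.

**(A2)** For each test control $w$ there are $\delta>0$ and a function $k$ on $X$, belonging to $L^q(Q)\cap L^\kappa(O)$, $L^r(\Sigma)$ and $L^2(\Omega_T)$, with the following property. At almost every point of $X$, the map $\sigma\mapsto(f_w^\sigma,F_w^\sigma)$ is continuous on $[-\delta,\delta]$, and on this interval
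$$|f_w^0|\le k,\qquad |f_w^\sigma-f_w^0|+|F_w^\sigma-F_w^0|\le k|\sigma|.$$
Moreover, $F^0_w\in L^1(X)\cap L^2(O)$.

**(A3)** The function $m=c-b\cdot\nabla\bar y$ is positive on $\bar Q$.

Conditions (A1) and (A2) make $\nabla\bar y$ continuous in $O$ (see (2) below), so $m$ is continuous. Condition (A3) says that $(b,c)$ is transversal to the graph of $\bar y(\cdot,t)$.

The hypotheses of Raymond and Zidani (1996) imply (A1)–(A3) with $(b,c)=(0,1)$. At the other extreme, suppose that $f$ and $F$ do not depend on $x$. Then $f^\sigma_w$ and $F_w^\sigma$ are constant in $\sigma$ at the points of $Q$ where $c=0$, and (A2) asks for no regularity in $y$ there, not even continuity.

Theorem 2 gives the distributed and the boundary minimum principles under (A1)–(A3). The main device is to move the control together with the level sets of the perturbed state, so that the data are never compared in the directions in which they are rough. Theorem 3 gives an intrinsic adjoint equation for autonomous Borel data, and a final example shows that (A3) cannot be dropped. We do not treat state constraints, or rough levels that reach $\Gamma$.

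## 2 PERTURBATION OF THE STATE EQUATION AND OPTIMALITY CONDITIONS

### 2.1 Linear equation

Let $\mathcal E=(L^q(Q)\cap L^\kappa(O))\times L^r(\Sigma)$, viewed as a space of functions on $Q\cup\Sigma$. For $h\in\mathcal E$, let $Sh$ be the solution of
$$z_t+Az=h\ \text{ in }Q,\qquad \partial z/\partial n_A=h\ \text{ on }\Sigma,\qquad z(0)=0.$$
Let $P_t$ be the Neumann semigroup generated by $-A$. We use two known regularity results.

First, $S$ is bounded from $L^q(Q)\times L^r(\Sigma)$ into $W(0,T)\cap C(\bar Q)$ whenever $q>N/2+1$ and $r>N+1$ (Raymond and Zidani, 1996, Proposition 1; 1999).

Second, let $z\in W(0,T)\cap C(\bar Q)$ solve $z_t+Az=h$ in $Q$, with $h\in L^\kappa(O)$ and $z(0)\in W^{2,\kappa}(O_0)$. For every compact set $K'\subset O$ and some $\gamma_0>0$,
$$\|D^2z\|_{L^\kappa(K')}+\|\nabla z\|_{C^{\gamma_0}(K')}\le C\big(\|h\|_{L^\kappa(O)}+\|z\|_{L^\infty(Q)}+\|z(0)\|_{W^{2,\kappa}(O_0)}\big). \tag{2}$$
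This is the local $L^\kappa$ estimate combined with the embedding theorem for $\kappa>N+2$ (Ladyzhenskaya et al., 1968, III.12, IV.9–10 and Lemma II.3.3). In particular, it applies to $\bar y$.

Fix a relatively open set $O'\supset K$ with compact closure in $O$. Let $\mathcal X$ be the Banach space of functions $z\in C(\bar Q)\cap L^2(0,T;H^1(\Omega))$ whose gradient is bounded and continuous on $O'$, with the norm
$$\|z\|_{\mathcal X}=\|z\|_{L^\infty(Q)}+\|\nabla z\|_{L^2(Q)}+\|\nabla z\|_{L^\infty(O')}.$$

**Proposition 1.** *If $(h_n)$ is bounded in $\mathcal E$ and converges to $h$ weakly in $L^2(Q\cup\Sigma)$, then $Sh_n\to Sh$ in $\mathcal X$. In particular, $S:\mathcal E\to\mathcal X$ is compact.*

*Proof.* We may take $h=0$. Extend $h_n$ and $Sh_n$ by zero to negative times. For $\varepsilon>0$,
$$Sh_n(t)=P_\varepsilon Sh_n(t-\varepsilon)+S(1_{]t-\varepsilon,t[}h_n)(t).$$
The boundedness of $S$ for slightly smaller exponents and Hölder's inequality show that the last term tends to zero with $\varepsilon$, uniformly in $x,t,n$.

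The embedding $W(0,T)\subset C([0,T];(H^1)')$ is compact, and $P_\varepsilon:(H^1)'\to L^\infty$ is bounded. So for fixed $\varepsilon$ the first term tends to zero uniformly as $n\to\infty$. Hence $Sh_n\to0$ uniformly. The energy identity then gives $\nabla Sh_n\to0$ in $L^2(Q)$. Estimate (2) and Ascoli's theorem give uniform convergence of the gradients on $O'$. $\square$

We also need weaker norms. Let $\mathcal V=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, with
$$\|z\|_{\mathcal V}^2=\operatorname*{ess\,sup}_t\|z(t)\|^2_{L^2(\Omega)}+\|\nabla z\|^2_{L^2(Q)},$$
and let $\mathcal V_0=\mathcal V\cap C([0,T];L^2(\Omega))$. The space $\mathcal V$ embeds in $L^{2(N+2)/N}(Q)$ and, by traces, in $L^{2(N+1)/N}(\Sigma)$ (Ladyzhenskaya et al., 1968, II.3). Put
$$\rho=\max\Big\{2q',\frac{2\kappa}{\kappa-2}\Big\},\qquad |z|_*=\|z\|_{L^\rho(Q)}+\|z\|_{L^{2r'}(\Sigma)}.$$
Both exponents are strictly smaller than the embedding exponents. Interpolation, the trace inequality and Hölder's inequality therefore give $\gamma>0$ such that
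$$|z|_*\le\varepsilon\|z\|_{\mathcal V}+C_\varepsilon\|z\|_{L^2(Q)},\qquad |1_Iz|_*\le C|I|^\gamma\|z\|_{\mathcal V} \tag{3}$$
for every $\varepsilon>0$ and every measurable $I\subset]0,T[$.

The elements of $\mathcal V^\#=L^2(0,T;(H^1)')+L^{\rho'}(Q)+L^{(2r')'}(\Sigma)$ act on $\mathcal V$. By the energy estimate and density, $S$ extends to a bounded operator from $\mathcal V^\#$ into $\mathcal V_0$, and the energy identity remains valid. Let $S^*$ be the corresponding backward operator, with zero final value. Again by density, if $p=P_{T-t}p_T+S^*L$ with $p_T\in L^2(\Omega)$ and $L\in\mathcal V^\#$, then
$$\langle R,p\rangle=\langle L,SR\rangle+\int_\Omega p_T\,(SR)(T)\,dx\qquad\text{for all }R\in\mathcal V^\#. \tag{4}$$

We say that $R\in\mathcal V^\#$ is *dominated by* $z\in\mathcal V$, with constant $C_1$, if
$$|\langle R,\chi\varphi\rangle|\le C_1\big(\|\chi z\|_{\mathcal V}|\varphi|_*+|\chi z|_*\|\varphi\|_{\mathcal V}\big)\qquad\text{for all }\varphi\in\mathcal V,\ \chi\in L^\infty(0,T). \tag{5}$$
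For $\lambda\ge1$, we use on $\mathcal V$ the equivalent norm given by $\|z\|_\lambda^2=\|e^{-\lambda t}z\|_{\mathcal V}^2+\lambda\|e^{-\lambda t}z\|^2_{L^2(Q)}$.

**Proposition 2.** *Given $C_1$, there are $\lambda$ and $C$ such that, whenever (5) holds,*
$$\|SR\|_\lambda\le\tfrac12\|z\|_\lambda,\qquad \|S(1_IR)\|_{\mathcal V}\le C|I|^\gamma\|z\|_{\mathcal V}\quad\text{for measurable }I\subset]0,T[. \tag{6}$$
*When $z$ ranges over a bounded subset of $\mathcal V$, the corresponding functions $SR$ form a relatively compact subset of $C([0,T];L^2(\Omega))$.*

*Proof.* Put $\zeta=SR$. The energy identity gives, with $C$ independent of $\lambda$,
$$\|\zeta\|_\lambda^2\le C\sup_{t_1}|\langle R,1_{]0,t_1[}e^{-2\lambda t}\zeta\rangle|.$$
By (3), $|e^{-\lambda t}\varphi|_*\le\varepsilon_\lambda\|\varphi\|_\lambda$ for all $\varphi\in\mathcal V$, where $\varepsilon_\lambda\to0$ as $\lambda\to\infty$. Thus (5) with $\chi=e^{-\lambda t}$ yields $\|\zeta\|^2_\lambda\le2CC_1\varepsilon_\lambda\|z\|_\lambda\|\zeta\|_\lambda$. This proves the first estimate. The second follows from the unweighted energy identity, from (5) with $\chi=1_I$ and $\varphi$ vanishing outside $I$, and from (3).

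For $z$ in a bounded set, the second estimate gives
$$\|\zeta(t+\varepsilon)-P_\varepsilon\zeta(t)\|_{L^2(\Omega)}\le C\varepsilon^\gamma.$$
Since $\zeta(0)=0$ and $P_\varepsilon$ is compact, the set of all values $\zeta(t)$ is totally bounded in $L^2(\Omega)$. On this set $P_\varepsilon$ tends uniformly to the identity, so the functions $\zeta$ are equicontinuous. Ascoli's theorem concludes the proof. $\square$

### 2.2 State equation

Given a small perturbation $z$, we slide each point of the graph of $\bar y$ in the direction $(b,c)$ until it meets the graph of $\bar y+z$.

**Lemma 1.** *For every sufficiently small $\delta>0$ there are $\varepsilon_0>0$ and $C$ such that, for $\|z\|_{\mathcal X}\le\varepsilon_0$, the equation*
$$(\bar y+z)(x+\sigma b(x,t),t)=\bar y(x,t)+\sigma c(x,t) \tag{7}$$
*has a unique solution $\sigma=\sigma(x,t)$ in $[-\delta,\delta]$. Put $d=\sigma b$, $\Psi_a(x,t)=(x+ad(x,t),t)$ for $0\le a\le1$, and $\Psi=\Psi_1$. Then:*

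*(a) Each $\Psi_a$ is a homeomorphism of $\bar Q$, equal to the identity outside $K$. For fixed $t$ it is a $C^1$ diffeomorphism with Jacobian in $[2^{-N},2^N]$.*

*(b) $|\sigma|\le C|z|$, and $\|\chi Dd\|_{L^2(Q)}\le C\|\chi z\|_{\mathcal V}$ for every $\chi\in L^\infty(0,T)$.*

*(c) $z=m_z\sigma$ for a function $m_z$, and $m_z\to m$, $Dd\to0$ uniformly as $\|z\|_{\mathcal X}\to0$.*

*(d) At each point, $\sigma$ and $Dd$ depend continuously on $z\in\mathcal X$.*

*Proof.* Let $y=\bar y+z$ and $m_0=\min m>0$. If $\delta$ is small, then $(x+\sigma b,t)\in O'$ for $(x,t)\in K$ and $|\sigma|\le\delta$. If $\delta$ and $\varepsilon_0$ are small, the function
$$\sigma\mapsto\bar y(x,t)+\sigma c-y(x+\sigma b,t)$$
has derivative $c-b\cdot\nabla y(x+\sigma b,t)\ge m_0/2$ on $[-\delta,\delta]$. Its value at $0$ is $-z(x,t)$. For $\varepsilon_0<m_0\delta/2$ it has a unique zero, which satisfies $|\sigma|\le2|z|/m_0$ and depends continuously on $(x,t,z)$. Moreover $z=m_z\sigma$, where
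$$m_z=c-\int_0^1b\cdot(\nabla y\circ\Psi_a)\,da.$$

By the implicit function theorem, $\sigma$ is $C^1$ in $x$ on $O'$, and
$$\big(c-b\cdot(\nabla y\circ\Psi)\big)\nabla\sigma=\nabla z\circ\Psi+(\nabla\bar y\circ\Psi-\nabla\bar y)+\sigma\big((Db)^{\top}(\nabla y\circ\Psi)-\nabla c\big). \tag{8}$$
Since $\nabla\bar y$ is uniformly continuous on $O'$, this proves (c) and (d).

Decrease $\varepsilon_0$ so that $|Dd|\le1/2$. Extended by zero, $d(\cdot,t)$ is then a contraction of $\mathbb R^N$, and (a) follows. In particular $\Psi_a(K)=K$ and $\Psi_a(O)=O$.

By (a) and approximation by smooth functions,
$$\varphi\circ\Psi-\varphi=\int_0^1d\cdot(\nabla\varphi\circ\Psi_a)\,da\quad\text{a.e. in }K \tag{9}$$
whenever $\varphi$ and $\nabla\varphi$ belong to $L^2(O')$. Apply this to the components of $\nabla\bar y$ in (8). We obtain, on $K$,
$$|Dd|\le C\big(|\nabla z|\circ\Psi+\omega|z|\big),\qquad \omega=1+\int_0^1|D^2\bar y|\circ\Psi_a\,da.$$
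By (2) and (a), $\omega$ is bounded in $L^\kappa(K)$ independently of $z$. Since $1/\kappa+1/\rho\le1/2$ and $\Psi$ preserves $t$, (b) follows. $\square$

From now on $\sigma$ denotes the function on $X$ given by (7) on $Q$ and by $\sigma=z$ on $\Sigma\cup\Omega_T$. We set $j=\det(\mathrm{Id}+Dd)$ on $Q$ and $j=1$ on $\Sigma\cup\Omega_T$. On $Q$ we have
$$|j-1|\le C|Dd|,\qquad |j-1-\operatorname{div}d|\le C|Dd|^2. \tag{10}$$

To a test control $w=(u,v)$ we associate the *transported control* $(u\circ\Psi^{-1},v)$. It satisfies the control constraints by Lemma 1(a). Equation (7) gives the identity on which the proof rests:
$$(f,F)(\cdot,\bar y+z,u\circ\Psi^{-1})=(f^\sigma_w,F_w^\sigma)\circ\Psi^{-1}\quad\text{in }Q. \tag{11}$$
Define, on $Q\cup\Sigma$,
$$R_w(z)=f_w^\sigma\circ\Psi^{-1}-f_w^0.$$
Then $\bar y+z$ solves (1) with the transported control if and only if
$$z=-S\big(R_w(z)+f_w^0-\bar f\big). \tag{12}$$
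In this case the triple is admissible by (A2), and its cost is $\int_XF_w^\sigma\,j\,d\mu$.

**Theorem 1.** *Assume (A1)–(A3). Let $w$ be a test control, and take $\delta$ in Lemma 1 no larger than in (A2). On the ball $\|z\|_{\mathcal X}\le\varepsilon_0$, the map $R_w$ is bounded with values in $\mathcal E$, and continuous for the weak topology of $L^2(Q\cup\Sigma)$. Moreover, $R_w(z)$ is dominated by $z$, with a constant independent of $z$.*

*Proof.* The bound follows from $|f_w^\sigma|\le(1+\delta)k$ and Lemma 1(a). A change of variables gives
$$\langle R_w(z),\varphi\rangle=\int_{Q\cup\Sigma}(f_w^\sigma-f_w^0)(\varphi\circ\Psi)\,j\,d\mu+\int_Kf_w^0\,(j-1)(\varphi\circ\Psi)+\int_Kf_w^0\,(\varphi\circ\Psi-\varphi). \tag{13}$$
For $\varphi\in C(\bar Q)$, the right-hand side is continuous in $z$, by (A2), Lemma 1(d) and dominated convergence. Such functions are dense in $L^2(Q\cup\Sigma)$, so $R_w$ is weakly continuous.

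Now replace $\varphi$ by $\chi\varphi$, with $\varphi\in\mathcal V$. By Hölder's inequality, Lemma 1, (9) and (10), the three terms in (13) are bounded respectively by
$$C\big(\|k\|_{L^q(Q)}+\|k\|_{L^r(\Sigma)}\big)|\chi z|_*|\varphi|_*,\qquad C\|k\|_{L^\kappa(K)}\|\chi z\|_{\mathcal V}|\varphi|_*,\qquad C\|k\|_{L^\kappa(K)}|\chi z|_*\|\nabla\varphi\|_{L^2(Q)}.$$
This proves (5). $\square$

### 2.3 Pontryagin principles

The Hamiltonians are
$$H_Q(x,t,y,u,p)=F(x,t,y,u)-pf(x,t,y,u),\qquad H_\Sigma(s,t,y,v,p)=G(s,t,y,v)-pg(s,t,y,v).$$
For real $a$ near $0$, write $\Phi^a=(f^a_{\bar w},F^a_{\bar w})$. At almost every point of $X$, define the set of slopes
$$\Xi=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}\Big\{\frac{\Phi^a-\Phi^0}{a}\ \Big|\ 0<|a|\le\varepsilon\Big\}\subset\mathbb R^2.$$
It reduces to the derivative of $a\mapsto\Phi^a$ at $0$ when that derivative exists.

Let $\bar k$ be the function given by (A2) for $\bar w$, and let
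$$\Pi=\{\pi=(\alpha,\beta)\in L^2(X;\mathbb R^2)\mid|\alpha|+|\beta|\le\bar k\}.$$
We equip $\Pi$ with the weak topology, for which it is compact and metrizable. For $\pi\in\Pi$ and $z,\varphi\in\mathcal V$, put
$$B_\pi(z,\varphi)=\int_Q\Big(\frac{\alpha z\varphi}{m}+\bar f\operatorname{div}\frac{z\varphi b}{m}\Big)+\int_\Sigma\alpha z\varphi,\qquad L_\pi(\varphi)=\int_Q\Big(\frac{\beta\varphi}{m}+\bar F\operatorname{div}\frac{\varphi b}{m}\Big)+\int_\Sigma\beta\varphi.$$
The *adjoint equation* requires that
$$\int_Q\Big(p\varphi_t+\sum a_{ij}D_ipD_j\varphi\Big)+B_\pi(\varphi,p)=L_\pi(\varphi)+\int_{\Omega_T}\beta\varphi \tag{14}$$
for all $\varphi\in C^1(\bar Q)$ with $\varphi(0)=0$. It is the weak form of
$$m(-p_t+Ap)=\beta-\alpha p-b\cdot(\nabla\bar F-p\nabla\bar f)\ \text{ in }Q,\qquad \frac{\partial p}{\partial n_A}=\beta-\alpha p\ \text{ on }\Sigma,\qquad p=\beta\ \text{ on }\Omega_T.$$

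**Proposition 3.** *Under (A1)–(A3), equation (14) has a unique solution $p_\pi\in\mathcal V_0$ for every $\pi\in\Pi$. The map $\pi\mapsto p_\pi$ is continuous for the norm $|\cdot|_*$.*

*Proof.* The field $b/m$ is bounded, vanishes outside $K$, and has its gradient in $L^\kappa(Q)$. Hence $\|\operatorname{div}(zb/m)\|_{L^2(Q)}\le C\|z\|_{\mathcal V}$. The Hölder estimates used for Theorem 1 show that $L_\pi$ and $B_\pi(\cdot,p)$ belong to $\mathcal V^\#$, and that $B_\pi(\cdot,p)$ is dominated by $p$, uniformly in $\pi$.

Equation (14) is equivalent to
$$p=P_{T-t}(\beta|_{\Omega_T})+S^*L_\pi-S^*B_\pi(\cdot,p).$$
By Proposition 2 with time reversed, the right-hand side is a contraction in $p$. So $p_\pi$ exists, is unique, and is bounded in $\mathcal V$ uniformly in $\pi$.

Let $\pi_n\to\pi$ in $\Pi$. The three terms on the right are relatively compact in $L^2(Q)$, respectively by compactness of $P_t$, by Proposition 1 and by Proposition 2. By (3), every subsequence of $(p_{\pi_n})$ has a further subsequence converging for $|\cdot|_*$ and weakly in $L^2(0,T;H^1(\Omega))$. Its limit satisfies (14), so it equals $p_\pi$. $\square$

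**Theorem 2.** *Let $(\bar y,\bar u,\bar v)$ be a local solution of (P) satisfying (A1)–(A3). Then there is $\pi\in\Pi$, with $\pi\in\Xi$ almost everywhere on $X$, such that $\bar p=p_\pi$ satisfies*
$$H_Q(x,t,\bar y,\bar u,\bar p)=\min_{u\in K_U}H_Q(x,t,\bar y,u,\bar p)\quad\text{for a.e. }(x,t)\in Q, \tag{15}$$
$$H_\Sigma(s,t,\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(s,t,\bar y,v,\bar p)\quad\text{for a.e. }(s,t)\in\Sigma. \tag{16}$$

Theorem 2 of Raymond and Zidani (1996) is a special case. Under their hypotheses take $(b,c)=(0,1)$ and $O=\emptyset$. Then $\Xi$ is a singleton and (14) is their adjoint equation, whose solution lies in $W(0,T)$ by their Proposition 1. The extensions to state constraints by Casas (1997) and Raymond and Zidani (1999) also assume differentiability in $y$.

For locally Lipschitz nonlinearities, optimality systems involving Clarke's gradient are due to Barbu (1984) and Tiba (1990). Finer conditions for directionally differentiable ones were obtained by Meyer and Susu (2017) and, in the elliptic case, by Nhu and Son (2023). With $(b,c)=(0,1)$, Theorem 2 covers Lipschitz data whose constants are integrable as in (A2), and (A3) is then automatic. The term $\beta-\alpha\bar p$ lies between the extreme Dini derivatives of the Hamiltonian, hence in its Clarke gradient.

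Below Lipschitz regularity, the results we know use a special structure: maximal monotone graphs (Barbu, 1984; Bergounioux and Zidani, 1999), or monotone root-type cusps (Christof, 2024). To our knowledge, no minimum principle for (1) was available for general continuous or Borel dependence on the state.

Several ideas in the proof have antecedents.

- Changing the independent variable to avoid differentiating a Borel integrand is how the du Bois-Reymond condition is proved in one variable (Ambrosio, Ascenzi and Buttazzo, 1989; Dal Maso and Frankowska, 2003).
- Condition (A3) is analogous to the transversal crossing condition of hybrid maximum principles (Haberkorn and Trélat, 2011).
- Convex sets of slopes at the reference trajectory, combined with fixed point theorems, are used for ordinary differential equations by Sussmann (2008).
- Diffuse perturbations of the control are standard (Li and Yong, 1995; Casas, 1997).

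*Proof of Theorem 2.* For a test control $w$, set
$$M_w(\pi)=\int_{Q\cup\Sigma}\big(F_w^0-\bar F-p_\pi(f_w^0-\bar f)\big)\,d\mu.$$
This function is continuous on $\Pi$ by Proposition 3. Let $\Pi_0=\{\pi\in\Pi\mid\pi\in\Xi\text{ a.e.}\}$. This set is convex and strongly closed, so it is compact in $\Pi$.

Fix test controls $w_1,\dots,w_n$. In steps i)–iii) we find $\pi\in\Pi_0$ such that $M_{w_i}(\pi)\ge0$ for all $i$. Put $w_0=\bar w$, $h_i=f^0_{w_i}-\bar f$ and $e_i=F^0_{w_i}-\bar F$. Choose $\delta$ and $k$ valid in (A2) for $w_0,\dots,w_n$, with $\delta$ small enough for Lemma 1.

**i) Switching in time.** Let $\Theta=\{\theta\in[0,1]^n\mid\sum\theta_i=1\}$ and $0<\tau<\min(\delta,1)$. For $\theta\in\Theta$, an integer $l\ge1$ and $1\le i\le n$, let $I_i$ be the set of $t\in]0,T[$ for which the fractional part of $lt/T$ lies in
$$[\tau(\theta_1+\dots+\theta_{i-1}),\ \tau(\theta_1+\dots+\theta_i)[.$$
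The union $I$ of these sets has measure $\tau T$. Let $I_0$ be its complement, and let $w_\theta$ be the control equal to $w_i$ for $t\in I_i$, $0\le i\le n$.

As $l\to\infty$, $1_{I_i}-\tau\theta_i$ tends to zero weakly-star in $L^\infty(0,T)$, even if $\theta$ varies with $l$. By Proposition 1, we can therefore fix $l=l(\tau)$ so that, for all $\theta\in\Theta$,
$$\Big\|S\sum_{i\ge1}(1_{I_i}-\tau\theta_i)h_i\Big\|_{\mathcal X}+\Big|\sum_{i\ge1}\int_{Q\cup\Sigma}(1_{I_i}-\tau\theta_i)e_i\,d\mu\Big|\le\tau^2. \tag{17}$$

Since $\Psi$ preserves $t$, equation (12) for $w_\theta$ reads $z=\mathcal T(z,\theta)$, where
$$\mathcal T(z,\theta)=-S\Big(\sum_{i\ge0}1_{I_i}R_{w_i}(z)+\sum_{i\ge1}1_{I_i}h_i\Big).$$
By Theorem 1 and Proposition 1, $\mathcal T$ is continuous from $\{\|z\|_{\mathcal X}\le\varepsilon_0\}\times\Theta$ into $\mathcal X$. Its values lie in a compact set $\mathcal K\subset\mathcal X$ independent of $\tau$. By (6) and (17), there are $\lambda$ and $C_2$, also independent of $\tau$, such that
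$$\|\mathcal T(z,\theta)\|_\lambda\le\tfrac12\|z\|_\lambda+C_2\tau.$$
Compactness of $\mathcal K$ implies that
$$\sup\{\|z\|_{\mathcal X}\mid z\in\mathcal K,\ \|z\|_\lambda\le2C_2\tau\}\to0\quad\text{as }\tau\to0. \tag{18}$$
For small $\tau$, each map $\mathcal T(\cdot,\theta)$ therefore preserves the closed convex set
$$\mathcal C_\tau=\{z\in\mathcal X\mid\|z\|_{\mathcal X}\le\varepsilon_0,\ \|z\|_\lambda\le2C_2\tau\}.$$

**ii) Simultaneous choice of the state and the weights.** For $z\in\mathcal C_\tau$, with associated function $\sigma$, define
$$\pi_\tau(z)=\frac{\sigma(\Phi^\sigma-\Phi^0)+\tau^3(\Phi^\tau-\Phi^0)}{\sigma^2+\tau^4}.$$
This is a convex combination of the difference quotients of $\Phi$ with steps $\sigma$ and $\tau$; only the second occurs where $\sigma=0$. Hence $\pi_\tau(z)\in\Pi$. It depends continuously on $z$ by dominated convergence. Since $|\sigma|\tau^4/(\sigma^2+\tau^4)\le\tau^2/2$,
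$$|\Phi^\sigma-\Phi^0-\sigma\pi_\tau(z)|\le\bar k\tau^2. \tag{19}$$

Let $\hat\theta(z)\in\Theta$ have components proportional to $\exp(-M_{w_i}(\pi_\tau(z))/\tau)$. By Schauder's theorem, the map $(z,\theta)\mapsto(\mathcal T(z,\theta),\hat\theta(z))$ has a fixed point $(z_\tau,\theta^\tau)$ in $\mathcal C_\tau\times\Theta$. Write $\pi^\tau=\pi_\tau(z_\tau)$. The inequality $ae^{-a/\tau}\le\tau$ for $a\ge0$ gives
$$\sum_i\theta_i^\tau M_{w_i}(\pi^\tau)\le\min_iM_{w_i}(\pi^\tau)+n\tau. \tag{20}$$

The state $\bar y+z_\tau$ and the control transported from $w_{\theta^\tau}$ form an admissible triple. Denote its cost by $J_\tau$. By (18), $z_\tau\to0$ in $\mathcal X$. So $J_\tau\ge\bar J:=J(\bar y,\bar u,\bar v)$ for small $\tau$.

**iii) Passage to the limit.** The functions $z_\tau/\tau$ are bounded in $\mathcal V$. By (17) and the second estimate in (6),
$$\frac{z_\tau}{\tau}=-S\frac{R_{\bar w}(z_\tau)}\tau-S\sum_i\theta_i^\tau h_i+o(1)\quad\text{in }\mathcal V. \tag{21}$$
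By Proposition 2 and (3), there is a sequence $\tau\to0$ along which $z_\tau/\tau$ converges to some $z$ in $C([0,T];L^2(\Omega))$, for $|\cdot|_*$, and weakly in $L^2(0,T;H^1(\Omega))$. We may also assume that $\theta^\tau\to\theta$ and $\pi^\tau\to\pi$ in $\Pi$. The steps $\sigma_\tau$ and $\tau$ tend to zero uniformly, so Mazur's lemma gives $\pi\in\Pi_0$.

By Lemma 1, $\sigma_\tau/\tau\to z/m$ in $L^2(Q)$, $Dd_\tau/\tau$ is bounded in $L^2(Q)$, and $Dd_\tau\to0$ uniformly. With (10), this gives
$$\frac{d_\tau}{\tau}\to\frac{zb}m\ \text{ strongly},\qquad\frac{j_\tau-1}{\tau}\rightharpoonup\operatorname{div}\frac{zb}{m}\ \text{ weakly in }L^2(Q). \tag{22}$$
Insert (19) and (22) in (13). For every $\varphi\in C^1(\bar Q)$, we obtain $\tau^{-1}\langle R_{\bar w}(z_\tau),\varphi\rangle\to B_\pi(z,\varphi)$. Passing to the limit in the weak form of (21) yields
$$z=-S\Big(B_\pi(z,\cdot)+\sum_i\theta_ih_i\Big). \tag{23}$$

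For the cost, write
$$J_\tau-\bar J=\int_X\big((F_{\bar w}^{\sigma_\tau}-\bar F)j_\tau+\bar F(j_\tau-1)\big)\,d\mu+\sum_{i\ge1}\int_{Q\cup\Sigma}1_{I_i}e_i\,d\mu+r_\tau,$$
where
$$r_\tau=\sum_{i\ge1}\int_{Q\cup\Sigma}1_{I_i}\big[(F_{w_i}^{\sigma_\tau}j_\tau-F^0_{w_i})-(F_{\bar w}^{\sigma_\tau}j_\tau-\bar F)\big]\,d\mu.$$
By (A2), Lemma 1(b) and $|I|=\tau T$,
$$|r_\tau|\le C\Big(\|1_Ik\|_{L^2(Q\cup\Sigma)}+\sum_{i\ge0}\|1_IF^0_{w_i}\|_{L^2(K)}\Big)\|z_\tau\|_{\mathcal V}=o(\tau).$$
Now (17), (19) and (22) give
$$0\le\lim\frac{J_\tau-\bar J}{\tau}=L_\pi(z)+\int_{\Omega_T}\beta z+\sum_i\theta_i\int_{Q\cup\Sigma}e_i\,d\mu.$$

Apply (4) to (23) and $p_\pi$. The terms $B_\pi(z,p_\pi)$ cancel, leaving
$$L_\pi(z)+\int_{\Omega_T}\beta z=-\sum_i\theta_i\langle h_i,p_\pi\rangle.$$
Thus $\sum_i\theta_iM_{w_i}(\pi)\ge0$. Passing to the limit in (20), we conclude that $\min_iM_{w_i}(\pi)\ge0$.

**iv) Pointwise conditions.** The compact sets $\{\pi\in\Pi_0\mid M_w(\pi)\ge0\}$ have the finite intersection property. Hence a single $\pi\in\Pi_0$ satisfies $M_w(\pi)\ge0$ for all test controls $w$.

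Take Borel representatives of $\bar u$ and $\bar p=p_\pi$. The set
$$\{(x,t,u)\in Q\times K_U\mid H_Q(x,t,\bar y,u,\bar p)<H_Q(x,t,\bar y,\bar u,\bar p)\}$$
is Borel. By the Jankov–von Neumann theorem, its projection on $Q$ is Lebesgue measurable and carries a measurable selection $u(x,t)$. If the projection had positive measure, this selection would be bounded on a subset of positive measure. Using it there, and $\bar w$ elsewhere, would give a test control with $M_w(\pi)<0$. This proves (15). The same argument on $\Sigma$ proves (16). $\square$

### 2.4 Borel nonlinearities

We return to the setting of Raymond and Zidani, in which the data do not depend on the space and time variables. Let $\Lambda\subset\mathbb R$ be a closed set, the set of rough levels, and let $\eta:\mathbb R^+\to\mathbb R^+$ be nondecreasing. Assume the following.

**(B1)** The functions $f$ and $F$ are Borel, with $|f(y,u)|\le(1+|u|)\eta(|y|)$ and $|F(y,u)|\le(1+|u|^2)\eta(|y|)$. They are $C^1$ in $y$ on $\mathbb R\setminus\Lambda$. On each compact subset of $\mathbb R\setminus\Lambda$, one has $|f'_y|+|F'_y|\le C(1+|u|)$.

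**(B2)** The functions $g$, $G$ and $\ell$ are Borel and $C^1$ in $y$, with $|g|+|g'_y|+|G'_y|\le(1+|v|)\eta(|y|)$ and $|G|\le(1+|v|^2)\eta(|y|)$.

**Theorem 3.** *Assume (B1) and (B2). Let $(\bar y,\bar u,\bar v)$ be a local solution of (P), and let $Z=\{(x,t)\in\bar Q\mid\bar y(x,t)\in\Lambda\}$. Suppose that $Z$ lies in a relatively open set $O\subset\Omega\times[0,T]$, with $\bar u\in L^\kappa(O)$ and $y_0\in W^{2,\kappa}(O_0)$ for some finite $\kappa>N+2$. Suppose also that $\nabla\bar y\neq0$ on $Z$.*

*Then there is $\bar p\in\mathcal V_0$ satisfying (15), (16) and*
$$-\bar p_t+A\bar p=H'_y\ \text{ in }Q\setminus Z,\qquad -\bar p_t+A\bar p=\frac{\nabla\bar y}{|\nabla\bar y|^2}\cdot(\nabla\bar H+\bar f\nabla\bar p)\ \text{ near }Z,$$
$$\frac{\partial\bar p}{\partial n_A}+g'_y(\bar y,\bar v)\bar p=G'_y(\bar y,\bar v)\ \text{ on }\Sigma,\qquad\bar p(T)=\ell'(\bar y(T)),$$
*where $\bar H=\bar F-\bar p\bar f$ and $H_y'=F_y'(\bar y,\bar u)-\bar pf_y'(\bar y,\bar u)$.*

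*The meaning of this system is the following. Put $\nu=\nabla\bar y/|\nabla\bar y|^2$ and $E(\xi)=\int_Q(\bar f\,\nabla\bar p\cdot\xi-\bar H\operatorname{div}\xi)$. Then*
$$\int_Q\Big(\bar p\varphi_t+\sum a_{ij}D_i\bar pD_j\varphi\Big)=\int_Q(1-\vartheta)H'_y\varphi+E(\vartheta\varphi\nu)+\int_\Sigma(G'_y-\bar pg'_y)\varphi+\int_{\Omega_T}\ell'(\bar y)\varphi \tag{24}$$
*for every $\varphi$ as in (14) and every smooth $\vartheta$ equal to $1$ near $Z$ and supported sufficiently close to $Z$.*

*Proof.* **i)** By (2), we may shrink $O$ so that $D^2\bar y\in L^\kappa(O)$ and $|\nabla\bar y|$ lies between two positive constants on $O$. Choose a smooth $\vartheta_0:\bar Q\to[0,1]$, supported in $O$ and equal to $1$ near $Z$. Choose a smooth field $b_0$ with $b_0\cdot\nabla\bar y>0$ on the support of $\vartheta_0$. Set
$$b=-\vartheta_0b_0,\qquad c=1-\vartheta_0.$$
Then (A1) and (A3) hold.

On the support of $c$, $\bar y$ stays at a positive distance from $\Lambda$. Where $c=0$, $f^\sigma_w$ and $F_w^\sigma$ do not depend on $\sigma$. So (A2) holds and $\Xi$ is a singleton. Theorem 2 gives $\bar p$ satisfying (15), (16) and (24), with the first two terms on the right of (24) replaced by
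$$\int_Q\frac cm H_y'\varphi-E\Big(\frac{\varphi b}m\Big). \tag{25}$$

**ii)** Let $\xi$ be a bounded field with compact support in $O$ and $D\xi\in L^\kappa$. We claim that
$$E(\xi)=\int_QH'_y\,\xi\cdot\nabla\bar y\quad\text{if }\xi=0\text{ near }Z,\qquad\qquad E(\xi)=0\quad\text{if }\xi\cdot\nabla\bar y=0. \tag{26}$$
Since $E$ contains no time derivative, it suffices to argue at almost every fixed $t$. Then $\bar y$ is $C^1$, $\bar p$ is $H^1$, and $\bar u,\bar f,\bar H$ are $L^2$ on the section of $O$.

Let $x'=x+a\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. Use (15) at $x'$ with the competitor $\bar u(x)$. For almost every $x$,
$$\bar H(x')-\bar H(x)\le\big[H_Q(\bar y(x'),\bar u(x),\bar p(x))-\bar H(x)\big]-\big(\bar p(x')-\bar p(x)\big)f(\bar y(x'),\bar u(x)). \tag{27}$$
Away from $Z$, the right-hand side divided by $a$ converges in $L^1_{\rm loc}$ to $H_y'D_i\bar y-\bar fD_i\bar p$. Taking both signs of $a$, we obtain $D_i\bar H=H'_yD_i\bar y-\bar fD_i\bar p$ there, in the sense of distributions. This proves the first claim.

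For the second claim, use a partition of unity and reorder the coordinates. We may then assume that $\tilde x=(\bar y(x),x_2,\dots,x_N)$ is a $C^1$ chart on a connected neighbourhood of the support of $\xi$. Let $\tilde D_i$ denote differentiation in this chart. Repeat (27) for translations of $\tilde x_i$, $i\ge2$. These leave $\bar y$ unchanged, so the bracket vanishes and
$$\tilde D_i\bar H=-\bar f\,\tilde D_i\bar p\qquad(i\ge2).$$
Since $\xi\cdot\nabla\bar y=0$, we have $\xi=\sum_{i\ge2}\psi_iY_i$, where $\psi_i=\xi_i/D_1\bar y$ and $Y_i=D_1\bar y\,\mathbf e_i-D_i\bar y\,\mathbf e_1$. These fields satisfy $\operatorname{div}Y_i=0$ and $Y_i\cdot\nabla=D_1\bar y\,\tilde D_i$. Also $d\tilde x=|D_1\bar y|\,dx$. The spatial integral in $E(\xi)$ is therefore
$$\pm\sum_{i\ge2}\int\big(\bar f\,\psi_i\tilde D_i\bar p-\bar H\,\tilde D_i\psi_i\big)\,d\tilde x=0.$$
The $\psi_i$ are legitimate test functions here, because they are bounded, compactly supported and in $H^1$.

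**iii)** Put $\vartheta_1=1-c/m$. The field $\varphi b/m+\vartheta_1\varphi\nu$ is orthogonal to $\nabla\bar y$. By the second claim, (25) equals $\int_Q(1-\vartheta_1)H_y'\varphi+E(\vartheta_1\varphi\nu)$. By the first claim, applied to $(\vartheta_1-\vartheta)\varphi\nu$, we may replace $\vartheta_1$ by $\vartheta$. This gives (24). $\square$

For a single jump, the singular part of the adjoint equation is explicit.

**Corollary 1.** *In Theorem 3, let $\Lambda=\{0\}$ and let $K_U$ be compact. Suppose that $(f,F)=(f^\pm,F^\pm)$ for $\pm y>0$, where $f^\pm$, $F^\pm$ and their $y$-derivatives are continuous on $\mathbb R\times K_U$. Put*
$$h^\pm(y,p)=\min_{u\in K_U}\big(F^\pm(y,u)-pf^\pm(y,u)\big).$$
*Then, with $\delta_{Z_t}$ the surface measure on $Z_t=\{x\mid\bar y(x,t)=0\}$,*
$$-\bar p_t+A\bar p=H'_y+\frac{h^+(0,\bar p)-h^-(0,\bar p)}{|\nabla\bar y|}\,\delta_{Z_t}\quad\text{in }Q.$$

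*Proof.* For almost every $t$, the functions $h^\pm(\bar y,\bar p)$ are $H^1$ near the $C^1$ hypersurface $Z_t$. By (15), $\bar H=h^\pm(\bar y,\bar p)$ where $\pm\bar y>0$. Hence $\nabla\bar H$ is the sum of an integrable function and the measure
$$\big(h^+(0,\bar p)-h^-(0,\bar p)\big)\frac{\nabla\bar y}{|\nabla\bar y|}\,\delta_{Z_t}.$$
By (26), the integrable part is $H'_y\nabla\bar y-\bar f\nabla\bar p$. Substitution in (24) gives the result. $\square$

A surface term with weight $1/|\nabla\bar y|$ also occurs in the sensitivity analysis of elliptic variational inequalities of the second kind (Christof and Meyer, 2019). Here its coefficient is the jump of the *minimized* Hamiltonian, and the jump of $f$ may have either sign.

**A class in which the hypotheses on the solution are automatic.** Assume (B1) and (B2). Let $K_U$ be bounded, let $f$ and $g$ be bounded on $\mathbb R\times K_U$ and $\mathbb R\times K_V$, and let $y_0\in C^2(\bar\Omega)$. Suppose that $\Lambda$ contains no critical value of $y_0$ and no value taken by $y_0$ on $\Gamma$.

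For $T\le1$, extend the source terms of (1) by zero up to time $1$. Proposition 1 and (2) show that all admissible states are equicontinuous, and that their gradients are equicontinuous away from $\Gamma$. Thus, for small $T$, every local solution satisfies the hypotheses of Theorem 3.

For instance, take $f=f_0(y)-u$, $g=-v$, $F=F_0(y)+u^2$, $G=v^2$ and $\ell=0$, with compact intervals $K_U$ and $K_V$. The functions $f_0$ and $F_0$ may be bounded, continuous, $C^1$ outside $\Lambda$ and nowhere differentiable in an interval contained in $\Lambda$. Admissible triples exist by Schauder's theorem, and a minimizer exists by Proposition 1 and weak lower semicontinuity.

**Transversality cannot be dropped.** Let $\Omega$ be the unit ball, $A=-\Delta$, $K_U=[0,1]$ and $K_V=\{0\}$. Given $\gamma_1\in]0,1[$, choose an integer $l\ge1$ such that $\gamma_2=\gamma_1+N/(2l)<1$. Take
$$y_0=-|x|^{2l},\quad f=-\Delta|x|^{2l}-u,\quad g=2l,\quad F=C_3(y^+)^{\gamma_1}-1_{\{t<T/2\}}|u|^{\gamma_2},\quad G=\ell=0.$$
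The control $\bar u=0$ has the state $\bar y=y_0$ and zero cost.

For any control $u$, we have $y-\bar y=S(u,0)$. Put $U=\int_0^{T/2}\!\int_\Omega u$. Positivity of the Neumann heat kernel gives $y-\bar y\ge c_1U$ for $t\ge3T/4$. Here $c_1>0$ is independent of $u$, and may be chosen so that $c_1U\le1$. Integrating over the set where $|x|^{2l}\le c_1U/2$ and $t\ge3T/4$, we obtain $\int_Q(y^+)^{\gamma_1}\ge c_2U^{\gamma_2}$ with $c_2>0$. By Hölder's inequality,
$$J\ge\big(C_3c_2-|Q|^{1-\gamma_2}\big)U^{\gamma_2}.$$
So $\bar u=0$ is a global solution when $C_3$ is large. But for $t<T/2$, (15) would require $pu-u^{\gamma_2}\ge0$ for all $u\in[0,1]$, which no real number $p$ satisfies.

In this example, let $\vartheta:\Omega\to[0,1]$ be smooth, compactly supported and equal to $1$ near the origin. Then (A1) and (A2) hold with $b=\vartheta(x)x$ and $c=1-\vartheta$. The function $m=1-\vartheta+2l\vartheta|x|^{2l}$ is positive except at $x=0$. Thus the failure of (A3) at a single point of $\Omega$ can destroy the minimum principle, for any Hölder exponent $\gamma_1<1$ of the cost in the state.
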